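# The Price of Separability: Tight Convergence Times for Best Response in Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coucheney, Durand, Gaujal and Touati proved that the best response algorithm reaches a Nash equilibrium in all potential games with unique best responses exactly when its family of revision sets is separable. We determine how long this takes in the worst case. Fix $N\ge3$ players and a separable family, and consider the games in which one-by-one play makes at most $L$ moves. If the revision sets are drawn i.i.d. from the best law on the family, the worst-case expected time is $\Theta(L^\gamma)$. The exponent $\gamma$ is an explicit function of the family, and takes every value $1,\frac32,2,\dots,N-1$. We then study the nested family $\{1\},\{1,2\},\dots,\{1,\dots,N\}$ in two-action games. In the worst case, the best law needs $2^{(1+o(1))N^2}$ rounds, and the best schedule that observes neither payoffs nor play needs $2^{(1/2+o(1))N^2}$ rounds. Both are superpolynomial in the size of the payoff table.**

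Keywords—Potential Games; Best Response; Revision Protocols; Lower Bounds.

## I. Introduction

In a potential game [2], [3], players who best respond one at a time eventually reach a pure Nash equilibrium (NE). In a distributed system, several players may revise in the same round. Coucheney, Durand, Gaujal and Touati [1] identified the families of revision sets under which the Best Response Algorithm (BRA) still converges, and called them *separable*. Their criterion involves only the support of the revision law, and comes with no bound on the running time.

We ask how far this guarantee can be improved: if the probabilities on a separable family are tuned optimally, how much slower is BRA than one-by-one play?

Running times are known for particular protocols. For one-by-one play, Durand and Gaujal [5] computed the worst-case and average complexity of BRA. Gadouleau and Richard [8] showed that the shortest sequence of single updates that fixes every Boolean network with acyclic asynchronous dynamics has length $\Theta(N2^N)$. For overlapping plays, Durand, Garin and Gaujal [6] optimized the playing rate on average over random potential games. The closest work is by Penna and Viennot [7], who study independent revisions in games with pairwise interactions. They prove upper bounds, polynomial in the number of players and the range of the potential, when players revise rarely. They also prove a lower bound exponential in $N$ when the revision probability is constant. To our knowledge, no earlier result gives the worst-case time for a general separable family with optimized probabilities.

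Section II sets up the model. Section III finds the exact exponent of the slowdown for every separable family, when $N\ge3$ is fixed and the number of actions is unrestricted. Section IV treats the nested family with two actions per player and growing $N$, and also allows the revision sets to be correlated over time. Section V gives examples.

## II. Potential Games, Revision Laws and Convergence Time

The set of players is $\mathcal N=[N]=\{1,\dots,N\}$. As in [1], all games are finite best-response potential games [4] with unique best responses. Thus there is a function $F$ such that the best response $\mathrm{BR}_k(x)$ of player $k$ at profile $x$ is the unique maximizer of $F(\cdot,x_{-k})$. In all our lower bounds, every player's payoff equals $F$.

Player $k$ is *happy* at $x$ if $x_k=\mathrm{BR}_k(x)$. A *unilateral move* replaces the action of one unhappy player by its best response, and strictly increases $F$. The *height* of a game is the largest length of a sequence of unilateral moves. It is less than the number of profiles. If the height is at most $L$, round-robin play reaches a NE within $NL$ rounds.

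Let $\mathcal F$ be a family of nonempty sets of players. In each round of BRA, a set $K\in\mathcal F$ is selected and its members simultaneously play their best responses. Under a *law* $\rho$ on $\mathcal F$, the sets are i.i.d. with distribution $\rho$. Some sets of $\mathcal F$ may have probability zero. Let $\tau$ be the number of rounds until the profile is a NE.

**Definition 1 (Convergence time).** $T(\rho,L)$ is the supremum of $\mathbb E\tau$ over all games of height at most $L$ and all initial profiles. We put $T(\mathcal F,L)=\inf_\rho T(\rho,L)$, where $\rho$ ranges over the laws on $\mathcal F$.

The law may therefore depend on $L$, but not on the payoffs.

For $D\subseteq\mathcal N$, let
$$D^+=D\cup\{v:\ K\setminus D=\{v\}\text{ for some }K\in\mathcal F\}.$$
Let $h(D)$ be the number of applications of this monotone operation needed to reach $\mathcal N$ from $D$. The family is *separable* if $h(\emptyset)<\infty$. By [1, Theorem 4], BRA converges almost surely in all games if and only if the support of $\rho$ is separable.

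## III. The Exponent of a Separable Family

In this section $N\ge3$. Constants hidden in $\lesssim$, $\gtrsim$, $O$ and $\Theta$ depend only on $N$.

**Definition 2 (Exponent).** The exponent $\gamma$ of a separable family $\mathcal F$ is the smallest of the following numbers:

- (A) $h(\emptyset)$;
- (B) $h(\{a\})+\frac12$, for $\{a\}\in\mathcal F$;
- (C) $h(\{a,b\})+1$, for $a\ne b$ with $\{a\},\{a,b\}\in\mathcal F$.

We have $\gamma\ge1$, and monotonicity gives $h(\emptyset)-1\le\gamma\le h(\emptyset)$.

**Theorem 3 (Optimal convergence time).** *For $N\ge3$ and every separable family $\mathcal F$,*
$$L^\gamma\lesssim T(\mathcal F,L)\le(8N^2L)^\gamma\qquad(L\ge1).$$

Roughly, each round of elimination costs a factor $L$. The savings in (B) and (C) come from the fact that $\mathrm{BR}_k$ ignores the action of $k$, so a simultaneous move can be erased:
$$\text{for }k\in K,\text{ the sequences }K,\{k\}\text{ and }K\setminus\{k\},\{k\}\text{ lead to the same profile.}\tag{1}$$

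### A. Upper bound

Put $\varepsilon=1/(8N^2L)$. According to the term that attains $\gamma$, define:

- (A) $D_0=\emptyset$, $D_1=D_0^+$ and $\delta=1$;
- (B) $D_0=\{a\}$, $D_1=D_0^+$ and $\delta=\sqrt\varepsilon$;
- (C) $D_0=\{a\}$, $D_1=\{a,b\}$ and $\delta=1$.

For $j\ge2$, let $D_j=D_{j-1}^+$. For each player $v$ of *layer* $j\ge1$, that is, $v\in D_j\setminus D_{j-1}$, choose $K_v\in\mathcal F$ with $K_v\setminus D_{j-1}=\{v\}$. In case (C), choose $K_b=\{a,b\}$. Give $K_v$ the weight $\delta\varepsilon^{j-1}$. In cases (B) and (C), also give $\{a\}$ the weight 1. Let $\rho$ be proportional to the weights. Every chosen set has probability at least $\varepsilon^{\gamma-1}/N$.

An *excursion* starts at a profile that is not a NE and lasts until the profile first changes. In cases (B) and (C), it starts with $a$ happy and is prolonged through the next draw of $\{a\}$, so it also ends with $a$ happy. Its expected length is at most $2N\varepsilon^{1-\gamma}$. Call it *good* if its final profile can be obtained from its initial profile by a nonempty sequence of unilateral moves.

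Let $j$ be the lowest layer with an unhappy player at the start. Sets contained in $D_{j-1}$ have no effect. Each set of layer $j$ moves at most one player, and at least one of them moves a player. The higher layers have total weight at most $N\delta\varepsilon^j$. So the first change is unilateral except with probability at most $N\varepsilon$.

In case (B), the rest of the excursion is either $\{a\}$, or $K_v,\{a\}$ with $v$ in layer 1, except with probability at most $N\varepsilon+N^2\delta^2$. Since $K_v\subseteq\{a,v\}$, the latter sequence acts as $\{v\},\{a\}$ by (1).

In case (C), the rest is $\{a,b\},\dots,\{a,b\},\{a\}$, with any number of pairs, except with probability at most $N\varepsilon$. Applying (1) from right to left turns it into a sequence of singletons.

In all cases, an excursion is good with conditional probability at least $1-1/(2L)$. After $L$ consecutive good excursions, the profile is a NE. So each batch of $L$ excursions reaches a NE with probability at least $1/2$. Allowing for an initial wait for $\{a\}$, we get
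$$\mathbb E\tau\le N+4NL\varepsilon^{1-\gamma}\le\varepsilon^{-\gamma}.$$

### B. A game with traps

For $n\ge1$, we construct a game $\mathfrak G_n$ of height $O(n)$ that is slow under every law. Its actions are the integers from 0 up to the largest label used below.

We first build a directed graph of profiles, the *track*. It starts at $\mathbf 0=(0,\dots,0)$ and consists of alternating corridors and forks, beginning with a corridor and ending with a fork. There are $n$ forks for each pair of players.

In a *corridor*, players move in cyclic order. Each move takes the smallest positive label not yet used by any player.

A *fork* for $\{i,j\}$ starts at the current profile $x$. It uses a third player $l$ and the next two unused labels $\alpha<\beta$. On the coordinates $(i,j,l)$, its two branches are
$$
\begin{aligned}
x&\to(\alpha,x_j,x_l)\to(\alpha,x_j,\alpha)\to(\alpha,\beta,\alpha)\to(\beta,\beta,\alpha),\\
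x&\to(x_i,\alpha,x_l)\to(x_i,\alpha,\alpha)\to(\beta,\alpha,\alpha)\to(\beta,\beta,\alpha).
\end{aligned}
$$

Each corridor has between $2N+1$ and $3N$ moves, except that the first has $nN$ additional moves. We choose the first mover and the length of each corridor so that the moves just before and just after a fork for $\{i,j\}$ are made by players outside $\{i,j\}$.

Two track profiles that differ in exactly one entry are joined by an arc. Indeed, along a directed path the entries never decrease and consecutive movers are distinct. Inner profiles of opposite branches of a fork differ at both $i$ and $j$.

On the track, let $F$ be the distance from $\mathbf 0$ along the track. Off the track, let $F$ be minus the number of nonzero entries. Since $F$ takes $O(n)$ values, the height is $O(n)$.

Best responses are unique. If the line $\{(\cdot,y_{-k})\}$ meets the track, then $\mathrm{BR}_k(y)$ leads to its highest track profile. Otherwise $\mathrm{BR}_k(y)=0$. On the track, the unhappy players are exactly the movers of the outgoing arcs. The end of the track is the only NE.

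Call an entry *large* if it exceeds $N$, and let $B$ be the set of profiles with no large entry. Every track profile containing a zero lies in $B$. Saying that a player *sees* the entries of the other players, we obtain:

**(Z)** A player who sees a zero has a best response at most $N$. If it also sees a large entry, its best response is 0.

Call $y$ *lost* if $y\in B$, or if $y_k=0=\mathrm{BR}_k(y)$ for some $k$. By (Z), a profile with two zeros is lost. Consequently, a round produces a lost profile if two of the revising players have best response 0, or if all of them do.

**Lemma 4 (Restart).** *A run from a lost profile cannot reach the NE without visiting $B$.*

*Proof:* Let $y\notin B$ be lost, with $y_k=0=\mathrm{BR}_k(y)$. Suppose the next profile $y'$ is not in $B$. By (Z), no best response at $y$ is large. So some player $l$ has a large entry in $y$ and does not revise. By (Z) and the assumption on $k$, all players other than $l$ have best response 0. Hence $y'$ is lost. The lemma follows because the NE is not lost. ■

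The next lemma limits the progress that a run can make off the track.

**Lemma 5 (Checkpoints).** *Let $z\to z'$ be a corridor arc in which player $l$ takes the label $t>N$, and let $\Lambda$ be the line through $z$ and $z'$.*

*(i) In a run from $B$, the first entry at least $t$ to appear is $t$ itself, played by $l$ from a profile of $\Lambda$.*

*(ii) Suppose the arc is among the last $N$ of its corridor. If $y\in\Lambda\setminus\{z\}$ and $y_l<t$, then every player other than $l$ has best response 0 at $y$.*

*Proof:* (i) Suppose all current entries are below $t$. A best response at least $t$ must lead to a track profile with exactly one entry at least $t$. Track profiles before $z'$ have none, and those after $z'$ have at least two. So this profile is $z'$ and the player is $l$.

(ii) The labels $t-1$ and $t-2$ are held by two distinct players other than $l$. Any $k\ne l$ sees one of them. A track profile containing either label has $l$-entry equal to $z_l$ or at least $t$, hence different from $y_l$. So the line of $k$ through $y$ misses the track. ■

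### C. Lower bound

Fix a law $\rho$ on $\mathcal F$. Let $K^*$ be a most probable set, and let $\mu=\rho(K^*)\ge2^{-N}$. For $K$ drawn from $\rho$, write
$$p_i=\mathbb P(i\in K),\quad p_{ij}=\mathbb P(i,j\in K),\quad w(D)=\mathbb P(K\not\subseteq D),\quad p=\min_ip_i.$$
We may assume $p>0$, since otherwise the run from $\mathbf 0$ never converges.

For each fork, consider the probability that a run from its first profile becomes lost before any entry above $\alpha$ appears. Let $r_{ij}$ be the smallest such probability among the forks for $\{i,j\}$. Define the *risk*
$$r=\min\{\mu,\ \max_{i\ne j}r_{ij}\}.$$
We show that a fast law needs both a small risk and a large $p$, and that these requirements conflict.

**Lemma 6 (Cost of restarts).** *In $\mathfrak G_n$, started at $\mathbf 0$, we have $\mathbb E\tau\ge ne^{nr}/p$.*

*Proof:* Assume $\mathbb E\tau<\infty$. Fix a pair with $r_{ij}\ge r$. Fix a player $l$, chosen outside $K^*$ if $|K^*|\le2$. In each of the $n$ corridors leading to a fork for $\{i,j\}$, take the last move of $l$. Let $\Lambda_1,\dots,\Lambda_n$ be the corresponding lines.

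An *attempt* starts in $B$. It *fails* if the profile is lost at any time from its first visit to $\Lambda_1$ onwards. By Lemma 4, the run then returns to $B$, where the next attempt starts. By Lemma 5(i), a successful attempt makes its first visits to $\Lambda_1,\dots,\Lambda_n$ in this order.

At the first visit to $\Lambda_m$, there are two possibilities.

- The profile is the tail $z$ of the arc. The run follows the track to the fork, and then fails with probability at least $r$ before reaching the next line or the NE.
- Lemma 5(ii) applies. Drawing $K^*$ then produces a lost profile, by the choice of $l$. This has probability $\mu\ge r$.

So each attempt succeeds with conditional probability at most $(1-r)^n$. The expected number of attempts is at least $e^{nr}$.

By Lemma 5(i), each attempt produces the labels $N+1,\dots,(n+1)N$ before reaching $\Lambda_1$. This takes at least $n$ revisions of every player. By Wald's identity, the expected number of revisions of player $k$ up to time $\tau$ is $p_k\mathbb E\tau$. Take $k$ with $p_k=p$. ■

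**Lemma 7 (Sources of risk).**

*(a) If $i,j\notin K^*$ are distinct, then $r\ge\mu p_{ij}/(p_i+p_j)$.*

*(b) If $K^*\subseteq\{i,j\}$ with $i\ne j$, and $\sigma=\rho(\{i,j\})$, then $r\ge\mu\sigma\,w(\{i,j\})/(1-\sigma^2)$.*

*(c) If $|K^*|\ge3$, then $r\ge\mu^3$.*

*Proof:* All three right-hand sides are at most $\mu$, so it suffices to bound $r_{ij}$.

At the first profile $x$ of a fork, all entries are large and only $i$ and $j$ are unhappy. If both revise, the result is $x^\circ=(\alpha,\alpha,x_l)$. At $x^\circ$, their best responses are $x_i$ and $x_j$. All other best responses are 0, because no track profile has $\alpha$ at both $i$ and $j$.

(a) With probability at least $p_{ij}/(p_i+p_j)$, the first set meeting $\{i,j\}$ contains both players. Drawing $K^*$ next gives a lost profile.

(b) Draw $\{i,j\}$ an odd number of times, reaching $x^\circ$. Then draw a set not contained in $\{i,j\}$. A third player now has a zero, while $i$ and $j$ still have large entries. By (Z), drawing $K^*$ next gives a lost profile. Summing over the odd numbers gives the bound.

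(c) Choose $i,j\in K^*$ and draw $K^*$ three times. The first draw gives $x^\circ$, the second gives a third player a zero, and the third gives zeros to $i$ and $j$. ■

**Lemma 8 (A safe law has a slow player).** *If $\eta>0$ and $\eta\ge r$, then $p\lesssim\eta^{\gamma-1}$.*

*Proof:* We may assume $\eta<\mu^3/2$, since otherwise the claim is trivial.

Let $K^*\subseteq D\ne\mathcal N$. A set of $\mathcal F$ not contained in $D^+$ has at least two players outside $D$. Also, $p_i\le w(D)$ for $i\notin D$. By Lemma 7(a),
$$w(D^+)\le\sum_{i<j,\ i,j\notin D}p_{ij}\lesssim\eta\,w(D).$$
After $h(D)-1$ iterations some player is still outside the set. Therefore
$$p\lesssim w(D)\,\eta^{h(D)-1}.\tag{2}$$
Lemma 7(c) excludes $|K^*|\ge3$, which leaves two cases.

*a) $K^*=\{a,b\}$:* Lemma 7(b) gives $w(\{a,b\})\lesssim\eta$. If neither $\{a\}$ nor $\{b\}$ were in $\mathcal F$, then $w(\{a,b\})=1-\mu$, and Lemma 7(b) would give $r\ge\mu^2/2$, which is excluded. Hence $\gamma\le h(\{a,b\})+1$, and (2) with $D=\{a,b\}$ proves the claim.

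*b) $K^*=\{a\}$:* Put $h=h(\{a\})$. If $h\ge\gamma$, use (2) with $D=\{a\}$. Otherwise $\gamma=h+\frac12$. By (2), it is then enough to find $D\ni a$ with $h(D)\ge h$ and $w(D)\lesssim\sqrt\eta$.

By Definition 2, the set $D=\emptyset^+$ and every pair $D=\{a,b\}\in\mathcal F$ satisfy $h(D)\ge\gamma-1$. Since $h(D)$ is an integer, they satisfy $h(D)\ge h$.

If some pair $\{a,b\}$ has probability at least $\sqrt\eta$, then $w(\{a,b\})\lesssim\sqrt\eta$ by Lemma 7(b). Otherwise, the pairs containing $a$ have total probability at most $N\sqrt\eta$. The sets containing two players other than $a$ have total probability $O(\eta)$ by Lemma 7(a). All remaining sets are singletons, so they lie in $\emptyset^+$. Thus $w(\emptyset^+)\lesssim\sqrt\eta$. ■

*End of the proof of Theorem 3:* Apply Lemmas 6 and 8 with $\eta=r+1/n$:
$$\mathbb E\tau\gtrsim\frac{ne^{nr}}{(r+1/n)^{\gamma-1}}=n^\gamma\frac{e^{nr}}{(1+nr)^{\gamma-1}}\gtrsim n^\gamma.$$
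For large $L$, take $n=\Theta(L)$ such that $\mathfrak G_n$ has height at most $L$. For bounded $L$, use $T(\mathcal F,L)\ge1$. ■

### D. Consequences

The same game applies to laws that are not tuned to $L$, to the fully distributed law of [1, Example 2], and to the profile-dependent laws allowed in [1].

**Corollary 9 (Other classes of laws).** *Let $N\ge3$.*

*(i) If a fixed law $\rho$ gives positive probability to a set of two or more players, then $T(\rho,L)\ge e^{cL}$ for some $c=c(\rho)>0$ and all large $L$.*

*(ii) If each player $k$ revises independently with probability $\pi_k$, then the worst-case expected time over games of height at most $L$, optimized over $(\pi_k)$, is $\Theta(L^2)$.*

*(iii) For every separable $\mathcal F$ and every $L$, there is $q$ with the following property. For any laws $(\rho_x)_{x\in[q]^N}$ on $\mathcal F$, where $\rho_x$ is used at profile $x$, some game on $[q]^N$ of height at most $L$ has $\mathbb E\tau\gtrsim L^\gamma$ from some profile.*

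*Proof:* (i) We may assume $p>0$. One of the bounds in Lemma 7 is then positive, and it does not depend on $n$. Apply Lemma 6.

(ii) Let $\pi=\min_k\pi_k$, which we may assume positive. Let $\rho$ be the law conditioned on a nonempty draw. Lemma 7 gives $r\gtrsim\pi$: use (a), (b) or (c) according as $|K^*|$ is 1, 2 or larger. Counting the empty rounds as well, Lemma 6 gives an expected time of at least $ne^{nr}/\pi\gtrsim n^2$.

Conversely, take all $\pi_k=1/(2NL)$. Each change of profile takes at most $2NL$ rounds on average, and is unilateral with probability at least $1-1/(2L)$. As in Section III-A, $\mathbb E\tau\le4NL^2$.

(iii) In $\mathfrak G_n$, the quantity $\mathbb E\min(\tau,M)$ is continuous in $(\rho_x)$ and increases to $\mathbb E\tau$ as $M$ grows. By compactness, a single $M$ makes it $\gtrsim n^\gamma$ for all profile-independent laws. By uniform continuity, the bound persists, with a smaller constant, whenever all the $\rho_x$ are within some $\delta>0$ of each other.

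Partition the laws on $\mathcal F$ into finitely many cells of diameter at most $\delta$, and color $x$ by the cell of $\rho_x$. The product Ramsey theorem [10] states that, given $N$, $m$ and the number of colors, every coloring of $[q]^N$ with $q$ large enough has a monochromatic product of $N$ sets of size $m$. Place $\mathfrak G_n$ on such a product, and treat all other actions as nonzero labels absent from the track. They are never best responses, and $F$ still takes $O(n)$ values. ■

The upper bound in (ii) uses the same principle of rare revisions as [7]. The lower bound shows that unequal revision probabilities cannot improve its order.

## IV. Extension to Two Actions and Arbitrary Schedules

The games above have $\Theta(L)$ actions per player. We now allow only two actions and let $N$ grow. We use the *nested family* $\{[1],[2],\dots,[N]\}$ of [1, Example 2], whose exponent is $N-1$. Hidden constants are now absolute.

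A *schedule* is any random sequence of sets of the family that is drawn independently of the game and does not observe the play. It may be deterministic, or correlated over time in any way.

**Theorem 10 (Nested revisions in two-action games).** *Consider the worst case of $\mathbb E\tau$ over all $N$-player two-action games and all initial profiles. For the nested family, its infimum is*

*(i) $2^{N^2\pm O(N\log N)}$ over all laws;*

*(ii) $2^{N^2/2\pm O(N\log N)}$ over all schedules.*

For comparison, round robin needs at most $N2^N$ rounds in these games.

The lower bounds use games that test whether the revision sets follow a prescribed word. We need a path in the hypercube that stays away from itself, in the spirit of circuit codes [11], [12]. Let $N$ be large, $s=\lceil6\log_2N\rceil$ and $d=N-9s-4$. A word $k_1\cdots k_\lambda$ over $[d]$ defines a walk $u_0=\mathbf 0,u_1,\dots,u_\lambda$ in $\{0,1\}^d$, whose $j$th step flips coordinate $k_j$. The word is *admissible* if no vertex is visited more than $N^2$ times.

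**Lemma 11 (Padding).** *For an admissible word, one can follow each step of its walk by at least nine steps in $9s$ new coordinates so that the resulting walk $y_0=\mathbf 0,\dots,y_\ell$ has the following property. If $y_t$ and $y_v$ are at Hamming distance at most 2, then this distance equals $|t-v|$.*

*Proof:* For each $j$, fewer than $N^6$ other indices $j'$ have $u_{j'}$ within distance 4 of $u_j$. Greedily color the indices by $s$-bit strings so that such pairs receive different colors, starting with the zero string. Let $c_j$ be the color of $j$ with each bit written three times.

Split the new coordinates into three registers of $3s$ bits. After the step $u_j\to u_{j+1}$, rewrite the registers one after another from $c_j$ to $c_{j+1}$, flipping the differing bits one at a time. A register *holds* $j$ from the end of its rewriting to $c_j$ (from time 0 if $j=0$) until its next rewriting begins. During this interval, the original coordinates equal $u_j$ or $u_{j+1}$.

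At any time, at least two registers hold an index. So if $y_t$ and $y_v$ are within distance 2, some register holds an index $j$ at time $t$ and an index $j'$ at time $v$. Then $c_j=c_{j'}$, and $u_j,u_{j'}$ are within distance 4. Hence $j=j'$. While a register holds $j$, each other register is rewritten at most once and the original walk makes at most one step. No coordinate flips twice, so the distance is $|t-v|$. ■

Order the players as follows: two *flags*, the $9s$ register players, two *spare* players, and $d$ *upper* players carrying the original coordinates. The *level* of the revision set $[m]$ is $m-(N-d)$. Thus a set contains the $k$th upper player exactly when its level is at least $k$.

**Lemma 12 (Testing a word).** *For each admissible word, there is a two-action game in which a run from $\mathbf 0$ under the nested family consists of attempts of the following form. An attempt raises the two flags and then follows the padded walk.*

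- *When the next step is upper step $j$, a set of level below $k_j$ has no effect, a set of level $k_j$ performs the step, and a set of higher level aborts the attempt.*
- *When the next step is a register step, any set of positive level aborts the attempt.*

*The run reaches a NE only by completing an attempt. After an abort, it must return to $\mathbf 0$ and start again.*

*Proof:* Regard $y_t$ as a profile with both flags at 1 and both spare players at 0. Let $e_k$ denote the $k$th unit vector, and let $m_t$ be the mover from $y_t$ to $y_{t+1}$. We assign to this step a *guard* $g_t>m_t$. For a register step, the guard is the first or second spare player according to the parity of $t$. For an upper step it is $m_t+1$, and there is no guard if $m_t=N$. Consecutive steps never have the same guard.

Define the *special* profiles and their potentials by
$$F(\mathbf 0)=0,\qquad F(e_1)=1,\qquad F(y_t)=2t+2,\qquad F(y_t\oplus e_{g_t})=2t+3.$$
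At every other profile, let $F$ be minus the number of ones.

Player $g_t$ does not move in steps $t-2,\dots,t+2$. By Lemma 11, for $v\in\{t,t+1\}$, the only profile of the walk within distance 1 of $y_v\oplus e_{g_t}$ is therefore $y_v$. This has three consequences.

- The listed special profiles are distinct. So $F$ is well defined and differs at adjacent profiles.
- The unhappy players at $y_t$ are exactly $m_t$ and its guard, if any. The last profile $y_\ell$ is a NE.
- The profile $y_{t+1}\oplus e_{g_t}$ is not special, because step $t+1$ does not have guard $g_t$.

A nested set containing $g_t$ also contains $m_t$. So from $y_t$ the run stays, advances to $y_{t+1}$, or *aborts* by going to $y_{t+1}\oplus e_{g_t}$. This gives the two stated rules.

Write the profile after an abort as $(1,1,z)$. It is not special, so $z\ne\mathbf 0$, and both flags prefer 0. The set $[1]$ leads to $(0,1,z)$, where both flags still prefer 0. From either profile, any larger set lowers both flags. At a nonzero profile with both flags down, every best response is 0. So the run meets no NE before returning to $\mathbf 0$. From there, the only possible changes are $\mathbf 0\to e_1\to y_0$. ■

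*Proof of Theorem 10:* We use the reflected Gray code on $k$ coordinates. It visits each vertex of the $k$-cube once, and a prescribed coordinate flips at all its $2^{k-1}$ odd-numbered steps and at no other step. Call that coordinate *fast*.

*a) Laws:* The upper bound is Theorem 3 with $L=2^N$.

For the lower bound, concatenate $d$ Gray codes on all $d$ coordinates, with fast coordinates $d,d-1,\dots,1$ in turn. This word is admissible, starts with $d$, and contains each letter at least $M=2^{d-1}$ times.

Let $P_k$ be the probability of drawing a set of level at least $k$. We may assume $P_d>0$. Put $\varepsilon_k=P_{k+1}/P_k$ for $k<d$. By Lemma 12, an upper step with letter $k$ aborts with probability $\varepsilon_k$. So an attempt succeeds with probability at most $\exp(-M\sum_k\varepsilon_k)$.

Every attempt includes a revision of player $N$, and $P_d\le\prod_k\varepsilon_k$. Wald's identity gives
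$$\mathbb E\tau\ge\prod_{k=1}^{d-1}\frac{e^{M\varepsilon_k}}{\varepsilon_k}\ge M^{d-1}=2^{N^2-O(N\log N)}.$$

*b) Schedules, upper bound:* Let $W_1$ consist of the set $[1]$. Let $W_k$ consist of $2^k$ repetitions of "$W_{k-1}$, then $[k]$". We claim that, from any profile, $W_k$ makes only unilateral moves and leaves players $1,\dots,k$ happy.

By induction, each use of $[k]$ can move only player $k$. Fewer than $2^k$ consecutive unilateral moves by players $1,\dots,k$ are possible, so some use of $[k]$ moves nobody. At that point these players are all happy, and nothing changes during the rest of $W_k$. This proves the claim.

Finally, $|W_k|\le2^{k+1}|W_{k-1}|$, so $|W_N|\le2^{N^2/2+O(N)}$.

*c) Schedules, lower bound:* A *phase* of order $k$ consists of the first $2\nu-1$ steps of the Gray code on $[k]$ with fast coordinate $k$, for some $1\le\nu\le2^{k-1}$. It contains the letter $k$ exactly $\nu$ times and ends with it. A *block* consists of phases of orders $d,d-1,\dots,1$. Consider the words made of $N$ blocks. They are admissible, and there are
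$$Q=2^{Nd(d-1)/2}$$
choices of their parameters $\nu$.

Fix a sequence of $R$ revision sets. We count the choices whose game it solves from $\mathbf 0$. As in the counting of supersequences in [9, Lemma 5], we record where the blocks end.

In the successful attempt, let $\theta_j$ be the round of upper step $j$. By Lemma 12, the set at round $\theta_j$ has level $k_j$, and all sets strictly between $\theta_{j-1}$ and $\theta_j$ have level below $k_j$. Put $b_0=\theta_1-1$, and let $b_i$ be the round of the last upper step of block $i$.

The numbers $b_0,\dots,b_N$ determine all the parameters. Indeed, within $(b_{i-1},b_i]$, the sets of level $d$ are exactly those performing the letters $d$ of the first phase. Their number is its parameter $\nu$, and the last of them ends the phase. Among the subsequent rounds of the interval, the sets of level $d-1$ determine the second phase in the same way, and so on.

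Hence at most $(R+1)^{N+1}$ choices are solved. Take the largest $R$ for which this is at most $Q/2$. Then $R=2^{N^2/2-O(N\log N)}$. Averaging over the schedule shows that one of the games has $\mathbb P(\tau>R)\ge1/2$. ■

## V. Examples

The following examples compute the exponent and show the role of the hypotheses.

**Example 1 (Every exponent occurs).** The family of singletons has $\gamma=1$.

The star $\{1\},\{1,2\},\{1,3\},\dots,\{1,N\}$ has $\gamma=\frac32$. A law of optimal order gives each pair a probability of order $L^{-1/2}$.

For $2\le k\le N-1$, take the sets $[1],\dots,[k]$ and $[k]\cup\{v\}$ for all $v>k$. Here $h(\emptyset)=k+1$, $h(\{1\})=k$ and $h(\{1,2\})=k-1$, so $\gamma=k$. If $k\ge3$, adding $\{1,3\}$ gives $h(\emptyset)=k$ and $h(\{1\})=h(\{1,2\})=h(\{1,3\})=k-1$, so $\gamma=k-\frac12$. Thus all of $1,\frac32,\dots,N-1$ occur.

**Example 2 (Three players are needed).** Let $N=2$, and fix a law with separable support. Some singleton $\{a\}$ has positive probability. By (1), every sequence of draws ending in $\{a\}$ acts as a sequence of singletons. When $a$ is happy, the next change of profile is unilateral. So every excursion prolonged through a draw of $\{a\}$, as in Section III-A, is good. Hence $T(\rho,L)$ is at most linear in $L$, in contrast with Corollary 9(i).

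**Example 3 (Schedules can beat laws).** The family $\{1\},\{1,2\},\{2,3\},\dots,\{N-1,N\}$ has $\gamma=N-1$, like the nested family. However, playing its sets cyclically in the listed order simulates round robin, since player $k$ is happy when $\{k,k+1\}$ is played. This schedule needs at most $NL$ rounds. So Theorem 3 does not extend to schedules with the same exponent, and Theorem 10(ii) depends on more than $\gamma$. We leave open the optimal time of schedules for a general separable family.

**Example 4 (One bit of feedback removes the slowdown).** Let $\mathcal F$ be separable. List sets $K_1,\dots,K_N\in\mathcal F$ so that each contains exactly one player absent from the earlier ones. Play them in order, and return to $K_1$ whenever the profile changes. As in the proof of [1, Theorem 4], every change is unilateral, so a NE is reached within $NL$ rounds. The lower bounds of this paper therefore measure the cost of selecting revision sets without knowing whether anyone has moved.
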